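# A Short Proof of Convergence for Bounded Planning in Passive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that tracks a hidden Markov chain with limited information must balance accuracy against the cost of sensing and remembering. Fox and Tishby proved that their planning algorithm for this problem converges to a local optimum. We derive their theorem from the observation that the algorithm keeps a running minimum, and replace the supporting variational analysis by one divergence inequality. The theorem requires exact one-step minimization. We show that it fails for the iterative subroutine proposed for that task, and prove a version that holds for the subroutine.

## 1. Introduction

### 1.1. Planning with Bounded Information

A *Passive POMDP* describes an agent that observes its environment but cannot influence it. The *world states* $W_1,\ldots,W_n$ form a Markov chain, and each emits an observation $O_t$ with law $\sigma(O_t|W_t)$. Starting from an independent $M_0$, the agent draws its *memory state* $M_t$ from a *transition* $q_t(M_t|M_{t-1},O_t)$. The domains $\mathcal W$, $\mathcal O$ and $\mathcal M$ are finite.

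The agent pays a distortion $d(W_t,M_t)$, and also pays for the information that enters its memory. Planning means choosing a *policy* $q=(q_1,\ldots,q_n)$ of low combined cost.

### 1.2. Local Optimality

The main theorem of Fox & Tishby (2012), whom we cite as FT, is their Theorem 5. It says that the costs of the policies produced by their Algorithm 3 decrease to a limit. Moreover, an iterate within $\epsilon$ of that limit cannot be improved by more than $\epsilon$ by any change to a single transition.

Their argument has two layers. The inner layer uses convexity, differentiation and Lagrange multipliers to analyze an iteration, their Algorithm 2, for optimizing one transition. The outer layer assumes that this optimization is exact, and compares policy suffixes recursively under $n$ different objectives.

We simplify both layers. The outer one, which was already short, becomes a statement about a running minimum of one function. The larger saving is in the inner one, which becomes a single inequality with no derivatives, multipliers or uniqueness of minimizers.

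We also correct the link between the layers. FT define their algorithm by an $\arg\min$, and we prove their theorem for that algorithm with no added assumptions. Their further claim that Algorithm 2 computes this $\arg\min$ is false, and so is the theorem when Algorithm 2 is substituted for it.

Section 2 fixes notation, and section 3 treats the one-step iteration. Section 4.1 proves the main theorem using only section 2. Section 4.2 extends it to the iterative implementation, and section 5 gives the counterexample.

### 1.3. Related Work

The closest argument to ours is FT's own, and we know of no other proof of their theorem. The two feasibility facts behind our running minimum are their steps (a) and (b). Comparing a new iterate with every one-block change of the old one is also the principle of maximum block improvement (Chen et al., 2012; see also Razaviyayn et al., 2012).

The one-step iteration descends from Arimoto (1972) and Blahut (1972). The telescoping argument in corollary 2 is due to Arimoto and to Csiszár (1974). Lemma 1 is a sequential form of the three-point inequality of mirror descent, a method that He et al. (2023) relate to Blahut-Arimoto algorithms.

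Other sweeping algorithms have different guarantees. For MDPs with a transfer-entropy cost, Tanaka et al. (2017) show that the limit points of a forward-backward iteration are stationary. They also give a numerical example of nonconvexity, a precedent for section 5. Van Zuijlen & Antunes (2025) prove termination at a stagewise optimum for deterministic memoryless policies without information costs.

## 2. Preliminaries

Write $X_t=(M_{t-1},O_t)$ for the input of step $t$. Fix weights $\gamma_C,\gamma_M,\gamma_S\ge0$ with sum $\gamma$. The cost of a policy is

$$
\mathcal L(q)=\frac1n\sum_{t=1}^n\Big(\mathrm E\,d(W_t,M_t)+\gamma_C I(X_t;M_t)+\gamma_M I(M_{t-1};M_t|O_t)+\gamma_S I(O_t;M_t|M_{t-1})\Big).
$$

This is FT's objective $\mathcal L_n(q_{(n)};\theta_1)$. It is continuous on the compact set of policies, and it is at least $\min d$. Logarithms are natural.

Let $N_t(q)$ be the compact set of policies that agree with $q$ outside step $t$. Its members, which include $q$ itself, are *neighbors* of $q$. When $t$ is clear, $q[u]$ denotes the neighbor that uses transition $u$ in step $t$.

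In section 3 we use two standard facts about the Kullback-Leibler divergence (Cover & Thomas, 2006). It is nonnegative, vanishing only for equal laws. It also obeys the chain rule: the divergence of two joint laws is that of their first marginals plus the expected divergence of their conditionals.

## 3. One-Step Optimization

### 3.1. Variational Principle

Assume $\gamma>0$, and fix a step $t$ and the transitions of all other steps. Let $P_u$ be the law of the whole trajectory under $q[u]$, and put

$$
J(u)=n\mathcal L(q[u]),\qquad D(u;v)=\mathrm E_u\log\frac{u(M_t|X_t)}{v(M_t|X_t)}.
$$

The law of $X_t$ does not depend on $u$.

Let $Y_s^C$ be a constant, $Y_s^M=O_s$ and $Y_s^S=M_{s-1}$. By the definition of mutual information, $J(u)=\mathrm E_u c_u$, where, with $q_t=u$,

$$
c_u=\sum_{s=1}^n\Big(d(W_s,M_s)+\sum_{i\in\{C,M,S\}}\gamma_i\log\frac{q_s(M_s|X_s)}{P_u(M_s|Y_s^i)}\Big).
$$

Call a transition *positive* if all its entries are. For positive $v$, define the positive transition $Tv$ by

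$$
Tv(m|x)=\frac{v(m|x)\,e^{-Q(x,m)/\gamma}}{Z(x)},\qquad Q(x,m)=\mathrm E_v[c_v\mid X_t=x,\,M_t=m],
\tag{1}
$$

where $Z(x)$ normalizes. On inputs of probability zero, leave $v$ unchanged.

**Lemma 1.** *For any transition $u$ and any positive transition $v$,*

$$
J(Tv)-J(u)\le\gamma\big((n-t+1)\,D(u;v)-D(u;Tv)\big).
$$

*Proof.* The likelihood ratio $P_u/P_v=u(M_t|X_t)/v(M_t|X_t)$ is a function of $(X_t,M_t)$. Hence $\mathrm E_uc_v=\mathrm E_uQ$, and $D(u;v)$ is the divergence of $P_u$ from $P_v$. Writing $c_u=c_v+(c_u-c_v)$ and using (1), we get

$$
J(u)=\mathrm E_uQ+\gamma D(u;v)-\Delta(u)=F+\gamma D(u;Tv)-\Delta(u),
\tag{2}
$$

where $F=-\gamma\,\mathrm E\log Z(X_t)$ does not depend on $u$, and

$$
\Delta(u)=\sum_{s=t}^n\sum_i\gamma_i\,\mathrm E_u\log\frac{P_u(M_s|Y_s^i)}{P_v(M_s|Y_s^i)}.
$$

Each expectation in this sum is a conditional divergence, so by the chain rule it lies between $0$ and $D(u;v)$. Thus (2) gives

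$$
J(Tv)\le F\le J(u)-\gamma D(u;Tv)+\gamma(n-t+1)D(u;v).\qquad\square
$$

### 3.2. Optimization Algorithm

FT's Algorithm 2 is the iteration $v\leftarrow Tv$, and their Algorithm 1 is its case $t=n$. To see this, split $Q(x,m)$ by steps. The steps before $t$ contribute a function of $x$, which $Z$ absorbs. The term $\gamma\log v(m|x)$ of step $t$ cancels the factor $v(m|x)$ in (1). The remaining terms form the exponent in their equation 4. Indeed, their equation 5 computes $\nu_t$ as the expected contribution to $c_v$ of the steps after $t$, given $(M_t,W_{t+1})$, up to a term that normalizes out.

The next statement therefore contains their Theorem 4. Some positivity is needed there, since the iteration cannot revive an unused memory state.

**Corollary 2.** *Let $v_0$ be positive and $v_k=T^kv_0$. Then $J(v_k)$ is non-increasing. If $t=n$, then for every transition $u$ and every $k\ge1$,*

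$$
J(v_k)-J(u)\le\gamma D(u;v_0)/k,
$$

*and $v_k$ converges, on inputs of positive probability, to a global minimizer of $J$.*

*Proof.* Monotonicity is lemma 1 with $u=v$. For $t=n$ the lemma reads

$$
J(v_{k+1})-J(u)\le\gamma\big(D(u;v_k)-D(u;v_{k+1})\big),
$$

and telescoping gives the bound. Any limit point $u$ of the sequence is therefore a minimizer. For this $u$ the left side is nonnegative, so $D(u;v_k)$ is non-increasing. It tends to $0$ along a subsequence, and hence along the whole sequence. $\square$

## 4. Sequential Optimization

### 4.1. Bounded Planning Algorithm

We write FT's Algorithm 3 in terms of whole policies. The initial policy $q^0$ is arbitrary, ties are broken arbitrarily, and $\gamma=0$ is allowed.

> **Bounded Planning** (iteration $r=0,1,\ldots$)
>
> 1. $z\leftarrow q^r$
> 2. **for** $t\leftarrow n$ **down to** $1$: $\quad z\leftarrow$ a minimizer of $\mathcal L$ on $N_t(z)\cup N_t(q^r)$
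> 3. $q^{r+1}\leftarrow z$

This is the same algorithm. When pass $t$ begins, $z$ still agrees with $q^r$ in steps $1,\ldots,t$, so all candidates share their first $t-1$ transitions. These determine the cost of the first $t-1$ steps and the law $\theta_t^r$ of $(M_{t-1},W_t)$. Ranking candidates by $\mathcal L$ is thus the same as ranking their suffixes by cost from $\theta_t^r$, as FT do.

**Theorem 3** (FT, Theorem 5). *The costs $\mathcal L(q^r)$ converge monotonically to a limit $\mathcal L^*$. If $\epsilon\ge0$ and $\mathcal L(q^r)\le\mathcal L^*+\epsilon$, then for every $1\le t\le n$,*

$$
\min_{q'\in N_t(q^r)}\mathcal L(q')\ge\mathcal L(q^r)-\epsilon.
$$

*Proof.* Since $z\in N_t(z)$, the loop keeps a running minimum, and $q^{r+1}$ costs no more than any candidate of any pass. Every neighbor $q'$ of $q^r$ is a candidate, so

$$
\mathcal L(q^{r+1})\le\mathcal L(q').
$$

Taking $q'=q^r$ shows that the costs decrease to a limit $\mathcal L^*\ge\min d$. For any neighbor $q'$, the same inequality gives $\mathcal L(q')\ge\mathcal L^*\ge\mathcal L(q^r)-\epsilon$. $\square$

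### 4.2. Iterative Implementation

Now let $\gamma>0$, and let all transitions of $q^0$ be positive. In pass $t$ of iteration $r$, choose a finite set $S_t^r$ of positive starting transitions that contains $q_t^r$. From each of them apply $T$ a positive, finite number of times, once with the other steps taken from $z$ and once with them taken from $q^r$. Let the new $z$ be the cheapest result. The warm start suggested by FT is $S_t^r=\{q_t^r\}$.

**Corollary 4.** *In this implementation the costs converge monotonically to a limit $\mathcal L^*$. If $\mathcal L(q^r)\le\mathcal L^*+\epsilon$, then for every step $t$ and transition $u$,*

$$
\mathcal L(q^r[u])\ge\mathcal L(q^r)-\epsilon-\gamma\min_{v\in S_t^r}D(u;v),
$$

*where $D$ uses the law of $X_t$ under $q^r$.*

*Proof.* Pass $t$ begins with $z_t=q_t^r\in S_t^r$, and $T$ never increases the cost, so $z$ is again a running minimum. The costs therefore decrease to a limit, and for each $v\in S_t^r$ lemma 1 gives

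$$
\mathcal L(q^r)-\epsilon\le\mathcal L(q^{r+1})\le\mathcal L(q^r[Tv])\le\mathcal L(q^r[u])+\gamma D(u;v).\qquad\square
$$

With the warm start, the extra term is of second order in $u-q_t^r$. Restarts make it uniformly small. For an integer $K\ge1$, let $S_t^r$ include every transition whose entries are positive multiples of $1/(K+|\mathcal M|)$. For each $x$, the integers $\lfloor Ku(m|x)\rfloor+1$ sum to at most $K+|\mathcal M|$, so some such $v$ has $u/v\le1+|\mathcal M|/K$ everywhere. The extra term is then at most $\gamma|\mathcal M|/K$. This gives a finite procedure for any accuracy, although the grid is exponentially large.

## 5. Example: A Symmetric Relay

**Proposition 5.** *The conclusion of theorem 3 can fail when each minimization is replaced by the iteration $v\leftarrow Tv$. It can fail for both the warm start and the uniform start, even if the iteration is run to convergence.*

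*Proof.* Take $n=3$, $\gamma_C=1$, $\gamma_M=\gamma_S=0$, $\mathcal M=\{\pm1\}$ and $M_0=1$. The world state is $W_t=(t,B)$, where $B$ is a uniform random sign. The observations are $O_1=B$ and $O_2=O_3=0$. The distortion $d((t,b),m)$ is $-2bm\log3$ if $t=3$, and $0$ otherwise. Since the clock is part of the state, the model is time-independent.

Put $\xi_1=BM_1$, $\xi_2=M_1M_2$ and $\xi_3=M_2M_3$, so that $BM_3=\xi_1\xi_2\xi_3$. Let each step of $q^0$ copy the sign it receives with probability $3/4$, and be uniform on impossible inputs. Then $B,\xi_1,\xi_2,\xi_3$ are independent, and $\mathrm E\,\xi_s=1/2$.

Fix $t$, and let $v$ be either $q_t^0$ or the uniform transition. Under $q^0[v]$, each of $M_1,M_2,M_3$ is uniform, and the two signs $\xi_s$ with $s\ne t$ are jointly independent of $(X_t,M_t)$. Hence

$$
Q=\log v-\tfrac12\xi_t\log3+\text{const},\qquad Tv\propto3^{\xi_t/2},
$$

that is, $Tv=q_t^0$. The algorithm never leaves $q^0$, so $\mathcal L^*=\mathcal L(q^0)$ and we may take $\epsilon=0$. With $h$ the binary entropy,

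$$
3\mathcal L(q^0)=3\big(\log2-h(\tfrac14)\big)-\tfrac14\log3=\log\tfrac98=0.1177\ldots
$$

Let $q'\in N_1(q^0)$ always set $M_1=1$. Its first two information terms and its expected distortion vanish, and $\Pr(M_3=-1)=3/8$. Therefore

$$
3\mathcal L(q')=h(\tfrac38)-h(\tfrac14)=0.0992\ldots<3\mathcal L(q^0).\qquad\square
$$

The example locates the gap in FT's section 4.2, which appeals to convexity in each $q_t$. With the marginals frozen, the objective is $F+\gamma D(u;Tv)$, which is indeed convex in $u$. The true cost (2) also subtracts $\Delta(u)$, and it need not be convex. At $t=1$ and $v=q_1^0$, lemma 1 gives $J(u)\ge J(v)-2D(u;v)$, so no direction decreases $J$ to first order. Yet $v$ is not a global minimizer.

## 6. Conclusion

We have proved the convergence theorem for bounded planning by viewing each iteration as a running minimum over a set that contains all neighbors of the current policy. One divergence inequality accounts for the inner iteration. It gives descent in every step, global convergence with a rate in the last step, and an error bound when the iteration replaces exact minimization. The relay example shows that some error term is necessary. We leave open which instances admit efficient exact optimization of a step before the last.
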